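# The Limiting Linear Programming Stability Bound of a Switched System with at Most Four Modes or Positive Matrices Has Zero Curvature Almost Everywhere

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear programming stability test of Cetinkaya, Ishii, and Hayakawa for switched linear systems whose mode signal is known only through long-run frequencies. For each step size, the value of the test is a polyhedral function of these frequencies. We ask whether its limit for large step sizes can be curved. For arbitrary real matrices, we show that the limit is affine on every connected open set where it has a Hölder continuous gradient. If there are at most four modes, or if the matrices are dominated (for instance, entrywise positive), then its Hessian vanishes almost everywhere. In these cases its slopes at Diophantine frequency vectors form a set of Hausdorff dimension zero. For two modes, as in a control loop under jamming, all curvature is concentrated at rational jamming ratios, and the limit is flat to infinite order outside a set of dimension zero. The proofs rest on two refinements of Morris's approximation theorem for the joint spectral radius, in which the mode frequencies of the approximating products are controlled.

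## I. Introduction

A feedback loop closed over an unreliable network switches between different dynamics as packets are delivered or lost. When a jammer causes the losses, a probabilistic model of the switching is rarely available. A bound on the fraction of time under attack is easier to justify, and such bounds underlie the stability results of [1]–[3].

Cetinkaya, Ishii, and Hayakawa [1] developed a stability test for general switched linear systems under bounds of this type. They group the dynamics into blocks of $h$ steps and maximize the average logarithmic norm of a block over all block distributions compatible with the bounds. This is a linear program, and a negative optimal value $J_h$ certifies stability. In their examples, larger values of $h$ certify larger jamming ratios.

In this paper, we examine how the value of this test depends on the mode frequencies. The function $J_h/h$ is concave and polyhedral, and it converges to a concave function $\Lambda$. Our question is whether the polyhedra round off: *can $\Lambda$ be curved?*

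Related problems suggest that it can. Under independent random switching, the Lyapunov exponent is analytic in the probabilities, provided the matrices are invertible and the exponent is simple [4]. Moreover, every compact convex set in Euclidean space is the set of stationary averages of some continuous function of a symbolic sequence [5].

On the other hand, staircase behavior is known for special pairs of $2\times2$ matrices whose fastest growing products follow Sturmian sequences [6]–[8]. The closest result is that of Morris and Sidorov [7, Theorem 2.3], which was asserted in a special case in [6]. Under a Sturmian hypothesis and positivity conditions, they prove that the optimal frequency of $A_2$ in the pair $\{A_1,\alpha A_2\}$ is rational for all $\alpha$ outside a set of Hausdorff dimension zero. A related flatness property of the length norm of a punctured torus appears in [9]. Bochi [10, Section 2] suggests that concentration of curvature at corners is typical for averages of regular functions. Locking results for randomly perturbed functions are given in [11], [12].

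We require no description of the optimal sequences, no restriction on the state dimension, and no perturbation of the matrices. On the interior of the set where $\Lambda$ is finite, we prove the following.

1. For at most four modes, and for dominated systems with any number of modes, the Hessian of $\Lambda$ vanishes almost everywhere (Theorem 4.2). This covers both networked control problems of [1].
2. For every system, $\Lambda$ is affine on each connected open set where it has a Hölder continuous gradient (Theorem 4.3).
3. For every pair of matrices, all curvature lies at rational frequencies, and $\Lambda$ is flat to infinite order outside a set of dimension zero (Theorem 5.1). In particular, the dimension statement of [7] holds for every pair of non-nilpotent matrices.

With three or more modes, information about almost every scaling of the matrices does not settle our question. A graph containing part of a circular cone is curved over a set of positive measure, although the corresponding normal directions form a null set.

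Our starting point is a theorem of Morris [13], based on the closing lemma of Bressaud and Quas [14]; see also [15]. It states that, for a finite set of matrices, the normalized spectral radii of products of length at most $N$ approximate the joint spectral radius with error $O(N^{-\tau})$ for every $\tau$. It does not prescribe the mode frequencies of these products. We show that they can be steered to any extreme point of the set of optimal frequencies. Under a uniformity condition, they can also be forced off a prescribed hyperplane. Enough independent products then determine the slope of $\Lambda$ with very high precision.

Section II introduces $\Lambda$. Section III constructs the periodic products, and Section IV analyzes the curvature. Section V treats networked control under jamming, Section VI gives examples, and Section VII concludes.

We write $\mathbb N$ for the positive integers, $\mathrm{sr}(\cdot)$ for the spectral radius, $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, and $\wedge^\ell$ for exterior powers. Dimension of a general set means Hausdorff dimension. The letter $\varphi$ denotes positive constants whose values may change. We use the ergodic theorems of Birkhoff and Kingman and the Shannon–McMillan–Breiman theorem in their standard forms.

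## II. The Limit of the Stability Test

### A. Switched System and Linear Program

Consider the system
$$x(t+1)=A_{r(t)}x(t),\qquad r(t)\in\mathcal M\triangleq\{1,\dots,M\},\tag{1}$$
where $M\ge2$ and $A_s\in\mathbb R^{n\times n}$. For a word $q=(q_1,\dots,q_h)$ of length $|q|=h$, let $\Gamma_q\triangleq A_{q_h}\cdots A_{q_1}$. The vector $c(q)\in\mathbb Z^M$ counts the occurrences of each mode in $q$. The frequency vector $f(q)\triangleq c(q)/|q|$ belongs to the probability simplex $\Delta$. We write $r[t,t')$ for the word $(r(t),\dots,r(t'-1))$.

Fix an induced matrix norm and let $\gamma_q\triangleq\ln\|\Gamma_q\|$. Given a nonempty set $\mathcal R=\{\rho\in\Delta:\underline\rho_s\le\rho_s\le\overline\rho_s,\ s\in\mathcal M\}$, the linear program of [1] is
$$J_h(\mathcal R)\triangleq\max\Big\{\sum_{q\in\mathcal M^h}\gamma_q\pi_q:\ \pi_q\ge0,\ \sum_q\pi_q=1,\ \sum_q\pi_qf(q)\in\mathcal R\Big\}.\tag{2}$$
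In [1], a vanishing product receives the coefficient $\ln\varepsilon$ for a small $\varepsilon$. We use the limiting convention $\ln0=-\infty$, with $0\cdot(-\infty)=0$.

By a *law* we mean the distribution $\mu$ of a stationary mode signal. Let $\mu[q]$ be the probability that $r[0,|q|)=q$, and let $f(\mu)$ be the distribution of $r(0)$. A word is *admissible* for $\mu$ if $\mu[q]>0$. Subwords of admissible words are admissible, and almost every realization has only admissible subwords. Define
$$\chi(\mu)\triangleq\lim_{h\to\infty}\frac1h\sum_{q\in\mathcal M^h}\mu[q]\gamma_q,\qquad \Lambda(\rho)\triangleq\max\{\chi(\mu):f(\mu)=\rho\}.\tag{3}$$
By subadditivity, the limit is also the infimum over $h$. The mean Lyapunov exponent $\chi$ is therefore affine and upper semicontinuous. Hence the maximum in (3) is attained, and $\Lambda$ is concave and upper semicontinuous. Neither function depends on the norm.

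The following is a form of the subadditive variational principle (cf. [16]).

**Proposition 2.1.** We have $\lim_{h\to\infty}J_h(\mathcal R)/h=\max_{\rho\in\mathcal R}\Lambda(\rho)$.

*Proof.* If $f(\mu)\in\mathcal R$, then $\pi_q=\mu[q]$ is feasible, so $J_h(\mathcal R)\ge h\chi(\mu)$.

Conversely, take a subsequence along which $J_h(\mathcal R)/h$ tends to its upper limit. Draw $q$ from an optimal solution of (2), and read a subword of length $k$ at a uniformly random position. Along a further subsequence, these distributions converge for every $k$ to those of a law $\mu$ with $f(\mu)\in\mathcal R$. Cutting $q$ into blocks of length $k$ at each of the $k$ possible offsets gives
$$k\gamma_q\le\sum_{t=0}^{h-k}\gamma_{(q_{t+1},\dots,q_{t+k})}+\varphi k^2.$$
The upper limit is thus at most $\frac1k\sum_{w\in\mathcal M^k}\mu[w]\gamma_w$. Letting $k\to\infty$ completes the proof. □

### B. Price Vectors and Periodic Patterns

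Interiors, derivatives, and Lebesgue measure on $\Delta$ refer to the hyperplane containing it. Let $\mathcal D$ be the interior of $\{\Lambda>-\infty\}$. If no $A_s$ is nilpotent, then $\mathcal D$ is the whole open simplex, since $\Lambda(\rho)\ge\sum_s\rho_s\ln\mathrm{sr}(A_s)$.

**Definition 2.2.** A vector $\lambda\in\mathbb R^M$ is a *price vector at* $\rho$ if
$$D_\lambda(v)\triangleq-\Lambda(v)-\langle\lambda,v\rangle\ge0,\qquad v\in\Delta,$$
with equality at $v=\rho$. We set $F_\lambda\triangleq\{v\in\Delta:D_\lambda(v)=0\}$. A law $\mu$ is *optimal* for $\lambda$ if $\chi(\mu)+\langle\lambda,f(\mu)\rangle=0$.

Price vectors describe the supporting hyperplanes of $\Lambda$. Those at a point $\rho\in\mathcal D$ form a nonempty convex set, which is a singleton exactly when $\Lambda$ is differentiable at $\rho$. By Proposition 2.1 with $\mathcal R=\Delta$, the scaled matrices $e^{\lambda_s}A_s$ have joint spectral radius one.

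The set $F_\lambda$ is compact and convex. Each of its extreme points $v$ is the frequency vector of an optimal *ergodic* law. Indeed, take a law attaining $\Lambda(v)$. Almost all of its ergodic components are optimal, so their frequency vectors lie in $F_\lambda$. These vectors average to the extreme point $v$ and hence equal it almost surely.

The *loss* of a word $q$ is
$$d_\lambda(q)\triangleq-\frac{1}{|q|}\ln\mathrm{sr}(\Gamma_q)-\langle\lambda,f(q)\rangle.$$
Repeating $q$ periodically with a uniformly random phase defines a law, and so
$$0\le D_\lambda(f(q))\le d_\lambda(q).\tag{4}$$

**Definition 2.3.** For $N,\tau\in\mathbb N$, a word $q$ is an *$(N,\tau)$-pattern* for $\lambda$ if $|q|\le N$ and $d_\lambda(q)\le N^{-\tau}$. Patterns are *independent* if their count vectors are linearly independent.

## III. Construction of Periodic Patterns

Throughout this section, $\lambda$ is a fixed price vector. The following condition is used only where stated.

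**Assumption 3.1 (Domination).** There exist $\varphi>0$ and $\theta\in(0,1)$ such that $\sigma_2(\Gamma_q)\le\varphi\theta^{|q|}\sigma_1(\Gamma_q)$ for every word $q$.

Matrices with positive entries satisfy this assumption. By Birkhoff's contraction theorem, the cross ratios of the entries of $\Gamma_q$ approach one exponentially fast. Its $2\times2$ minors are therefore exponentially small relative to $\sigma_1(\Gamma_q)^2$.

### A. Closing a Mode Sequence

We first reduce to products that have norm one and are close to rank one. Reductions of this kind are standard; compare [13], [15]. Let $\omega(C)$ denote the distance, in the norm under consideration, from $C$ to the matrices of rank at most one.

**Lemma 3.1.** Let $\mu$ be an optimal ergodic law. There exist square matrices $C_s$, an induced norm, and $\kappa>0$ such that the products $C_q\triangleq C_{q_h}\cdots C_{q_1}$ satisfy the following.

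(a) $\|C_q\|\le1$ for all $q$, with equality if $q$ is admissible.

(b) $\|C_q\|\le\varphi e^{\langle\lambda,c(q)\rangle}\|\Gamma_q\|$ for all $q$.

(c) Almost surely, $\omega(C_{r[0,k)})\le e^{-\kappa k}$ for all large $k$.

If Assumption 3.1 holds, or if the support of $\mu$ is a minimal closed shift-invariant set, we can also ensure:

(d) $\omega(C_q)\le e^{-\kappa|q|}$ for all sufficiently long admissible $q$.

*Proof.* Put the matrices $e^{\lambda_s}A_s$ into a common block triangular form with irreducible diagonal blocks. Their exponent under $\mu$ is zero. A block diagonal similarity makes the off-diagonal blocks arbitrarily small. Hence, for each $h$, the expected logarithm of the largest norm of a diagonal block of an $h$-step product is nonnegative. Kingman's theorem and Fatou's lemma then show that one diagonal block family $\{\hat A_s\}$ has exponent zero.

This family is irreducible and has joint spectral radius one. Its products $\hat\Gamma_q$ are therefore uniformly bounded [17, Theorem 2.1]. Let $\ell$ be the largest integer for which $\{\wedge^\ell\hat A_s\}$ has exponent zero. Set $C_s\triangleq\wedge^\ell\hat A_s$ and use the vector norm $\sup_q\|C_qx\|_2$, where the empty word is allowed.

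Then $\|C_q\|\le1$. Since the exponent is the infimum of $\frac1h\sum_{q\in\mathcal M^h}\mu[q]\ln\|C_q\|$, every admissible term vanishes. This proves (a). Boundedness gives $\|C_q\|\le\varphi\|\hat\Gamma_q\|_2$, which proves (b).

If $\ell$ is the size of the block, then $C_q$ is scalar and (c), (d) are trivial. Otherwise, the second singular value of $C_q$ is the product $\sigma_1\cdots\sigma_{\ell-1}\sigma_{\ell+1}$ of singular values of $\hat\Gamma_q$. Thus
$$\omega(C_q)\le\varphi\,\sigma_{\ell+1}(\hat\Gamma_q)\le\varphi\|\wedge^{\ell+1}\hat\Gamma_q\|_2^{1/(\ell+1)}.\tag{5}$$
The family $\{\wedge^{\ell+1}\hat A_s\}$ has negative exponent, so (c) follows.

Under Assumption 3.1, the second exterior powers of the scaled matrices have joint spectral radius at most $\theta$. Hence $\sigma_2(\hat\Gamma_q)$ decays exponentially, uniformly in $q$, and (5) gives (d).

Finally, suppose that the support is minimal. Choose a norm in which every $\wedge^{\ell+1}\hat A_s$ is nonexpansive. The product along some admissible word has norm at most $1/2$. By minimality, this word occurs with bounded gaps in all admissible words. Again (5) gives (d). □

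We call $\mu$ *uniform* if (a)–(d) can be arranged. The next lemma closes an admissible word into a periodic one. It is in the spirit of the avalanche principle [18] and is proved in the Appendix.

**Lemma 3.2.** In the setting of Lemma 3.1, let $w$ begin with a word $a$ and end with a word $b$. Suppose that $w$, $ya$, and $by$ are admissible and that $\omega(C_a),\omega(C_b),\omega(C_y)\le\delta\le1/40$. Then $d_\lambda(wy)\le36\delta$.

A small collection of connecting words $y$ serves in most situations.

**Lemma 3.3.** Let $\mathcal W$ be a finite set, $\mathcal T\subseteq\mathcal W^3$, and $P\in\mathbb N$. There is a set $\mathcal H\subseteq\mathcal W$ with $|\mathcal H|\le P$ such that, for all but at most $|\mathcal W|^3/P$ triples $(b,z,a)\in\mathcal T$, we have $(b,y,a)\in\mathcal T$ for some $y\in\mathcal H$.

*Proof.* We may assume that $\mathcal W$ is nonempty. Draw $P$ elements independently and uniformly. Fix $(b,a)$, and let $p$ be the fraction of $z\in\mathcal W$ with $(b,z,a)\in\mathcal T$. The expected number of exceptional triples with these outer entries is $|\mathcal W|p(1-p)^P\le|\mathcal W|/P$. Summing over $(b,a)$ proves the claim. □

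We call a nonexceptional triple *covered* and assign to it one such $y$, its *hub*. Below, $\mathcal T$ consists of the triples of words in $\mathcal W$ whose concatenation is admissible.

Suppose that an admissible word contains nonoverlapping covered triples $b_1z_1a_1$ and $b_2z_2a_2$, in this order, with the same hub $y$. Let $w$ be the subword strictly between $z_1$ and $z_2$. It begins with $a_1$ and ends with $b_2$, and both $ya_1$ and $b_2y$ are admissible. Thus the admissibility conditions of Lemma 3.2 hold for $wy$.

### B. Patterns with Prescribed Frequencies

**Theorem 3.4.** Let $v$ be an extreme point of $F_\lambda$, and let $\tau\in\mathbb N$. For all large $N$ there exist $(N,\tau)$-patterns $q_N$ such that $f(q_N)\to v$.

*Proof.* It suffices to achieve $\|f(q_N)-v\|_2\le\eta$ for an arbitrary fixed $\eta>0$ and all large $N$. Take an optimal ergodic law $\mu$ with $f(\mu)=v$ and entropy $h_\mu$. Apply Lemma 3.1 and set $\epsilon\triangleq\kappa/(16\tau)$.

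Let $\mathcal W$ consist of the words $z$ of length $L$ with
$$\mu[z]\ge e^{-(h_\mu+\epsilon)L},\qquad\omega(C_z)\le e^{-\kappa L},\qquad\|f(z)-v\|_2\le\eta.$$
Then $|\mathcal W|\le e^{(h_\mu+\epsilon)L}$. Lemma 3.3 with $P=\lceil e^{7\epsilon L}\rceil$ leaves at most $e^{(3h_\mu-4\epsilon)L}$ triples uncovered.

By Lemma 3.1(c) and the Birkhoff and Shannon–McMillan–Breiman theorems, with probability tending to one the word $r[0,3L)$ belongs to $\mathcal T$ and has measure at most $e^{-3(h_\mu-\epsilon)L}$. The uncovered triples satisfying this bound have total measure at most $e^{-\epsilon L}$. Hence $r[0,3L)$ is covered with probability tending to one.

Call a time $t$ *good* if $r[t,t+3L)$ is covered and
$$\|f(r[t+2L,t+2L+k))-v\|_2\le\eta\quad\text{for all }k\ge L.$$
For large $L$, each time is good with probability greater than $1/2$. Some realization with only admissible subwords therefore has more than $P$ good times among $0,3L,\dots,3L(2P+1)$. Two of them have the same hub $y$.

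The resulting word $q=wy$ satisfies, for large $L$,
$$|q|\le3L(2P+2)\le e^{8\epsilon L},\qquad d_\lambda(q)\le36e^{-\kappa L}.$$
Both $f(w)$ and $f(y)$ are within $\eta$ of $v$, and so is $f(q)$. Taking $L=\lfloor(\ln N)/(8\epsilon)\rfloor$ gives $|q|\le N$ and $d_\lambda(q)\le36e^\kappa N^{-2\tau}\le N^{-\tau}$ for large $N$. □

Without the conclusion on frequencies, this is Morris's theorem [13, Theorem 1.2] for real matrices.

### C. Patterns on a Prescribed Side of a Hyperplane

Theorem 3.4 provides no rate for the convergence of $f(q_N)$. For uniform laws, we can resolve frequencies with polynomial precision by letting the length scale vary.

**Proposition 3.5.** Let $\mu$ be a uniform optimal ergodic law, and let $\tau\in\mathbb N$. There exists $\vartheta\in\mathbb N$ such that the following holds for all large $N$. For every $\psi\in[-1,1]^M$ with $\langle\psi,f(\mu)\rangle\ge1/N$, there is an $(N',\tau)$-pattern $q$ with
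$$N\le N'\le N^\vartheta,\qquad\langle\psi,c(q)\rangle>0.$$

*Proof.* Set
$$\epsilon\triangleq\frac{\kappa}{6\tau},\qquad I\triangleq\Big\lceil\frac{7\ln M}{\epsilon}\Big\rceil,\qquad L_j\triangleq3^j\Big\lceil\frac{\ln N}{\epsilon}\Big\rceil,\qquad P_j\triangleq N^{3^j},$$
and $\vartheta\triangleq5\cdot3^I$. Take $N$ so large that $N>\max\{I,40\}$, $2L_I\le N$, $L_0\le2(\ln N)/\epsilon$, and Lemma 3.1(d) applies from length $L_0$ on.

*Step 1: Every long admissible word contains a covered triple.* Let $\mathcal W_0$ be the set of admissible words of length $L_0$. Given $\mathcal W_j$, apply Lemma 3.3 with $P=P_j$. This defines the covered triples and hubs of *level* $j$. Let $\mathcal W_{j+1}$ consist of the concatenations of the uncovered triples in $\mathcal T$. Since $|\mathcal W_{j+1}|\le|\mathcal W_j|^3/P_j$, induction gives
$$|\mathcal W_j|\le\big(M^{L_0}N^{-j/3}\big)^{3^j}.$$
By the choice of $I$, the set $\mathcal W_I$ is empty.

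It follows that every admissible word of length $L_I$ contains a covered triple of some level $j<I$. Otherwise, by induction on $j$, all blocks in its partition into words of length $L_j$ would belong to $\mathcal W_j$. The word itself would then belong to $\mathcal W_I$.

*Step 2: Marking a realization.* Fix a realization $r$ with only admissible subwords and with limiting frequency vector $f(\mu)$. Cut it into blocks of length $L_I$. In each block, select one covered triple and mark the time at which its middle word begins. Color the mark by its level and hub. There are at most $P_j$ colors of level $j$.

Let $S(t)\triangleq\langle\psi,c(r[0,t))\rangle$. Two marks $t<t'$ of the same color $(j,y)$ produce the word $q=r[t+L_j,t')\,y$, of length $t'-t$. It satisfies
$$d_\lambda(q)\le36e^{-\kappa L_j}\le36P_j^{-6\tau}\le P_j^{-5\tau},\qquad\langle\psi,c(q)\rangle\ge S(t')-S(t)-2L_j.$$
If $t'-t\le P_j^5$ and $S(t')-S(t)>N$, we are done, with $N'=P_j^5$. Suppose, for a contradiction, that
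$$S(t')-S(t)\le N\tag{6}$$
for all equally colored marks $t\le t'$ of any level $j$ with $t'-t\le P_j^5$.

*Step 3: Bounding the drift.* We claim that, for $0\le j\le I$ and integers $0\le t\le t'$,
$$S(t')-S(t)\le jN^{-2}(t'-t)+P_j\tag{7}$$
whenever $(t,t')$ contains no mark of level $j$ or higher. For $j=0$, such an interval has length at most $2L_I\le P_0$, so (7) holds.

Assume (7) for $j$, and let $(t,t')$ contain no mark of level higher than $j$. First suppose that $t'-t\le P_j^5$. Starting at $t$, advance to the next mark of level $j$ and jump to the last mark of that color in $(t,t')$. Repeat until no mark of level $j$ remains ahead, and then advance to $t'$.

No color is used twice, so there are at most $P_j$ jumps, each governed by (6). The at most $P_j+1$ remaining intervals are governed by (7). Hence
$$S(t')-S(t)\le jN^{-2}(t'-t)+(P_j+1)P_j+P_jN\le jN^{-2}(t'-t)+P_j^3.$$
A longer interval can be cut into at most $1+(t'-t)/P_j^5$ intervals of this kind. Since $P_j^3=P_{j+1}$ and $P_j^{-2}\le N^{-2}$, we obtain (7) for $j+1$.

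For $j=I$, inequality (7) applies to every interval. It implies $\langle\psi,f(\mu)\rangle\le IN^{-2}<1/N$, a contradiction. □

## IV. Curvature Analysis

### A. Slopes at Diophantine Frequencies

We call $\rho\in\Delta$ *Diophantine* if there is $\beta_0\in\mathbb N$ such that $|\langle m,\rho\rangle|\ge H^{-\beta_0}$ for all $H\ge2$ and all nonzero $m\in\mathbb Z^M$ with $\|m\|_\infty\le H$. By the Borel–Cantelli lemma, almost every $\rho$ is Diophantine.

Consider $M-1$ independent count vectors of words of length at most $N$, where $N\ge2$. Their cofactor vector $m$ is a nonzero integer vector orthogonal to them. Hadamard's inequality gives $\|m\|_\infty\le N^{M-1}$. For Diophantine $\rho$, we therefore have
$$N^{-(M-1)}|\langle m,\rho\rangle|\ge N^{-\beta},\qquad\beta\triangleq(M-1)(\beta_0+1).\tag{8}$$

**Lemma 4.1.** Let $\lambda$ be a price vector at a Diophantine point $\rho\in\mathcal D$. Suppose that $M\le4$, or that Assumption 3.1 holds, or that $F_\lambda=\{\rho\}$. Then, for every $\tau$, there are infinitely many $N$ for which $M-1$ independent $(N,\tau)$-patterns exist.

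*Proof.* In the last two cases, $\rho$ is a convex combination of the frequency vectors of finitely many uniform optimal ergodic laws. Under Assumption 3.1, this follows by expressing $\rho$ through extreme points of $F_\lambda$.

If $F_\lambda=\{\rho\}$, start with any optimal ergodic law, and take an ergodic law $\mu'$ on a minimal subset of its support. By Lemma 3.1(a), (b), the norms of the scaled products along words admissible for $\mu'$ are bounded away from zero. Thus $\mu'$ is optimal and $f(\mu')=\rho$. It is uniform by Lemma 3.1(d).

In these two cases, we show by induction on $i\le M-1$ that, for every $\tau$, there are $i$ independent $(N,\tau)$-patterns for infinitely many $N$. The case $i=0$ is trivial. Given $\tau$, let $\vartheta$ be the largest of the constants in Proposition 3.5 for our finitely many laws. For $i<M-1$, take $i$ independent $(N,\tau\beta\vartheta)$-patterns with $N$ large.

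Complete their count vectors to $M-1$ independent vectors using standard basis vectors. By (8), one of the vectors $\psi=\pm m/N^{M-1}$ satisfies $\langle\psi,\rho\rangle\ge N^{-\beta}$. One of the laws then has $\langle\psi,f(\mu)\rangle\ge N^{-\beta}$.

Proposition 3.5, applied with $N^\beta$ in place of $N$, provides an $(N',\tau)$-pattern with $N^\beta\le N'\le N^{\beta\vartheta}$ whose count vector is not orthogonal to $\psi$. It is therefore independent of the earlier patterns. Those are also $(N',\tau)$-patterns, since $N^{-\tau\beta\vartheta}\le(N')^{-\tau}$. This completes the induction.

It remains to treat $M\le4$ when $F_\lambda$ is not a singleton. If $F_\lambda$ has $M-1$ affinely independent extreme points, apply Theorem 3.4 to each. The resulting patterns are independent for large $N$.

Otherwise, $M=4$ and $F_\lambda$ is a segment. Take $(N,2\tau)$-patterns whose frequency vectors converge to its two endpoints, and let $\Pi_N$ be the rational plane they span. If $\Pi_N$ were eventually constant, it would contain $\rho$, contrary to the Diophantine property. Hence $\Pi_N\ne\Pi_{N+1}$ infinitely often. At those indices, three of the four patterns are independent, and all four are $(N+1,\tau)$-patterns. □

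By Alexandrov's theorem, $\Lambda$ has a second-order Taylor expansion at almost every point of $\mathcal D$. The Hessian below is understood in this sense.

**Theorem 4.2.** Let $U\subseteq\mathcal D$ be open and convex. Suppose that at least one of the following holds:

(i) $M\le4$;

(ii) the matrices satisfy Assumption 3.1;

(iii) $\Lambda$ is strictly concave on $U$.

Then the price vectors at the Diophantine points of $U$ form a set of Hausdorff dimension zero. Moreover, $\Lambda$ is differentiable at every such point, and its Hessian vanishes almost everywhere in $U$.

*Proof.* Fix $N$ and $\tau$. Choose independent frequency vectors $v_1,\dots,v_{M-1}$ of words of length at most $N$, and a sign. Let $Z$ be the set of vectors $\lambda$ that are price vectors at some $\rho$ and satisfy
$$D_\lambda(v_i)\le N^{-\tau}\quad(1\le i\le M-1),\qquad\pm\det(v_1,\dots,v_{M-1},\rho)\ge N^{-\tau/2}.\tag{9}$$
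There are at most $2(N+1)^{M(M-1)}$ such sets.

To bound their diameters, take $\lambda,\lambda'\in Z$ with corresponding points $\rho,\rho'$, and put $\zeta\triangleq\lambda-\lambda'$. Wherever $\Lambda$ is finite, $\langle\zeta,v\rangle=D_{\lambda'}(v)-D_\lambda(v)$. Therefore
$$|\langle\zeta,v_i\rangle|\le N^{-\tau},\qquad\langle\zeta,\rho\rangle\ge0\ge\langle\zeta,\rho'\rangle.$$
Some $\bar\rho$ on the segment from $\rho$ to $\rho'$ has $\langle\zeta,\bar\rho\rangle=0$. By linearity, it satisfies the determinant bound in (9). The matrix with rows $v_1,\dots,v_{M-1},\bar\rho$ has cofactors of modulus at most one. Cramer's rule thus gives
$$\|\zeta\|_\infty\le MN^{-\tau/2}.$$

Now let $\lambda$ be a price vector at a Diophantine point $\rho\in U$. Under (iii), $F_\lambda=\{\rho\}$, so Lemma 4.1 applies in all three cases. By that lemma, (4), and (8), for every $\tau\ge2\beta$ the vector $\lambda$ belongs to one of the sets $Z$ for infinitely many $N$. Lemma A.1 in the Appendix proves the dimension statement. A nonempty convex set of dimension zero is a singleton, which proves differentiability.

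Finally, fix a direction $u$ parallel to $\Delta$. On almost every line with this direction, the Diophantine points have full measure in the intersection with $U$. On such a line, let $g$ be the right derivative of the restriction of $\Lambda$. This monotone function maps a set of full measure into a null set, because its value at a Diophantine point is $-\langle\lambda,u\rangle$.

If a real function is differentiable on a set and maps it to a null set, its derivative vanishes almost everywhere on that set [19]. Hence $g'=0$ almost everywhere. By Fubini's theorem, $u^{\mathrm T}\nabla^2\Lambda\,u=0$ almost everywhere in $U$. Letting $u$ run through a basis and using negative semidefiniteness, we obtain $\nabla^2\Lambda=0$ almost everywhere. □

### B. Smooth Regions of Arbitrary Systems

**Theorem 4.3.** For any $M$ and any real matrices $A_1,\dots,A_M$, if $\Lambda$ has a locally Hölder continuous gradient on a connected open set $U\subseteq\mathcal D$, then $\Lambda$ is affine on $U$.

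*Proof.* It suffices to consider a ball $U'$ such that the gradient is Hölder continuous, with exponent $\alpha$, on a neighborhood of its closure. Let $V_N$ be the set of convex combinations $\sum_{i=1}^Mp_if(q^{(i)})$ that lie in $U'$, where $|q^{(i)}|\le N$ and each $Np_i$ is an integer. Then $|V_N|\le(N+1)^{M^2+M}$.

Take $\rho\in U'$ with price vector $\lambda$, and write $\rho$ as a convex combination of at most $M$ extreme points of $F_\lambda$. Apply Theorem 3.4 to them and round the weights. By (4) and convexity of $D_\lambda$, for all large $N$ there is $v\in V_N$ with $D_\lambda(v)\le N^{-\tau}$.

The gradient of $D_\lambda$ at $v$ is $g=\nabla\Lambda(\rho)-\nabla\Lambda(v)$. Moving a small distance $t$ against it gives
$$0\le D_\lambda(v)-t\|g\|_2+\varphi t^{1+\alpha}.$$
With $t=N^{-\tau/(1+\alpha)}$, we obtain
$$\|\nabla\Lambda(\rho)-\nabla\Lambda(v)\|_2\le(1+\varphi)N^{-\tau\alpha/(1+\alpha)}.$$
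By Lemma A.1, the set $\nabla\Lambda(U')$ has dimension zero. It is connected, so it is a single point. □

**Remark 4.4.** We have not proved that the Hessian vanishes almost everywhere for every system with five or more modes. Without domination, an optimal law may contain long stretches along which the products approach rank one slowly. Proposition 3.5 does not apply to such laws. Theorem 4.3 shows that a counterexample could not have any curved open region with a Hölder continuous gradient.

## V. Application to Networked Control Under Jamming Attacks

Consider the plant $x(t+1)=Ax(t)+Bu(t)$ with $u(t)=(1-l(t))Kx(t)$, where $l(t)=1$ indicates a failed packet exchange. As in [1], this is system (1) with $A_1=A+BK$ and $A_2=A$. The two-channel problem of [1] has three modes, so Theorem 4.2 applies to both problems for all plants and gains.

For one channel, a more precise description is possible. Identify the frequency vector $(1-\rho,\rho)$ with the failure ratio $\rho$. Then $\mathcal D$ is an interval, and the distributional derivative $\nu\triangleq-\Lambda''$ is a nonnegative measure on it.

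**Theorem 5.1.** For every pair of real square matrices $A_1,A_2$ of the same size, the following hold.

(a) The measure $\nu$ is a sum of point masses at rational numbers. The price vectors at irrational points of $\mathcal D$ form a set of Hausdorff dimension zero.

(b) For all $\rho\in\mathcal D$ outside a set of Hausdorff dimension zero, and every $k\in\mathbb N$,
$$\Lambda(\rho+\delta)=\Lambda(\rho)+\Lambda'(\rho)\delta+O(|\delta|^k)\qquad\text{as }\delta\to0.$$

*Proof.* (a) Let $\lambda$ be a price vector at an irrational $\rho\in\mathcal D$, and fix $\tau$. We claim that two independent $(N,\tau)$-patterns exist for infinitely many $N$. If $F_\lambda$ is a segment, apply Theorem 3.4 to its endpoints. Otherwise, take $(N,2\tau)$-patterns with ratios converging to $\rho$. These ratios change infinitely often, and the patterns for $N$ and $N+1$ are both $(N+1,\tau)$-patterns.

The frequency vectors of two such patterns have determinant of modulus at least $N^{-2}$. As in the proof of Theorem 4.2, they determine $\lambda$ to within $2N^{2-\tau}$. There are at most $(N+1)^4$ pairs, so Lemma A.1 proves the dimension statement. The $\nu$-measure of a Borel set equals the Lebesgue measure of the set of supporting slopes at its points. Hence $\nu$ vanishes on the irrationals.

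(b) Fix $k$, and set $\tau\triangleq k^2+k$ and $\delta_N\triangleq N^{-k}$. Let $v$ be a fraction with denominator at most $N$ and $\Lambda(v)>-\infty$. The points $\rho$ of $\overline{\mathcal D}$ satisfying
$$\int_{s\text{ strictly between }v\text{ and }\rho}|s-v|\,d\nu(s)\le N^{-\tau}$$
form an interval $I_v$ containing $v$. If $\lambda$ is a price vector at $\rho$, this integral is at most $D_\lambda(v)$, because $D_\lambda''=\nu$ and $D_\lambda$ attains its minimum zero at $\rho$. By Theorem 3.4, each $\rho\in\mathcal D$ therefore belongs to some $I_v$ for all large $N$.

The fractions $v$ and the endpoints of the intervals $I_v$ make up at most $3(N+1)^2$ points. Let $E_k$ be the set of $\rho$ that lie within $2\delta_N$ of one of them for infinitely many $N$. Summing powers of the lengths of these neighborhoods shows that $E_k$ has dimension at most $3/k$.

If $\rho\in\mathcal D\setminus E_k$, then for large $N$ the interval $(\rho-\delta_N,\rho+\delta_N)$ lies inside some $I_v$, at distance at least $\delta_N$ from $v$. Its $\nu$-measure is thus at most $N^{-\tau}/\delta_N=\delta_N^k$. Since $\delta_{N+1}/\delta_N\to1$, we get $\nu((\rho-\delta,\rho+\delta))=O(\delta^k)$. This implies the expansion of order $k$, and hence those of all lower orders.

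The exceptional set is therefore contained in $\bigcup_{k_0}\bigcap_{k\ge k_0}E_k$, which has dimension zero. □

**Corollary 5.2.** Suppose that neither $A_1$ nor $A_2$ is nilpotent. Outside a closed set of Hausdorff dimension zero, the logarithm of the joint spectral radius of $\{A_1,e^tA_2\}$ is locally an affine function of $t$ with rational slope.

*Proof.* This function equals $\max_\rho(\Lambda(\rho)+t\rho)$, and $\mathcal D=(0,1)$. By Theorem 5.1(a), the values of $t$ with an irrational maximizer form a set of dimension zero. For each rational $\rho$, the values of $t$ for which it is a maximizer form a closed interval, possibly empty or degenerate. The complement of the union of their interiors is closed. It lies in the first set together with countably many endpoints. □

Suppose that a jammer pays a fixed price per blocked packet and maximizes the mean growth rate minus its average cost. By Corollary 5.2, for all prices outside a set of dimension zero, its optimal jamming ratio is rational and does not respond to small changes of the price.

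## VI. Illustrative Examples

### A) Example 1

Let $A=\alpha R_\theta$, where $\alpha>1$ and $R_\theta$ is a planar rotation with $\theta/\pi$ irrational. Take $B=[1\ \ 0]^{\mathrm T}$ and $K=-B^{\mathrm T}A$. Then $A_1=\mathrm{diag}(0,1)A$.

If consecutive successful exchanges in a word $q$ are $k_1,\dots,k_j$ steps apart, direct multiplication gives
$$\|\Gamma_q\|_2=\alpha^{|q|}\prod_{i=1}^j|\cos k_i\theta|.$$
Put $\ell_k\triangleq-\ln|\cos k\theta|>0$. Then $\Lambda-\ln\alpha$ is the concave envelope of the points
$$(1,0)\quad\text{and}\quad\Big(1-\frac1k,\,-\frac{\ell_k}{k}\Big),\qquad k\in\mathbb N.$$
Indeed, periodic signals attain these points. Conversely, the point associated with a word of length $h$ is a convex combination of them, up to a horizontal error of at most $1/h$.

The chord from the $k$th point to $(1,0)$ has slope $\ell_k$. A corner can therefore occur at $1-1/k$ only if $\ell_k<\ell_j$ for all $j<k$. Such $k$ are denominators of continued fraction convergents of $\theta/\pi$. There are infinitely many corners, since the $\ell_k$ are positive with infimum zero. Thus $\Lambda$ need not be polyhedral, even for a planar plant with one input.

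For comparison, independent losses with probability $\rho$ give the exponent
$$\ln\alpha-(1-\rho)^2\sum_{k\ge1}\ell_k\rho^{k-1}.$$
This is analytic on $(0,1)$ whenever $\ell_k$ grows subexponentially.

### B) Example 2

Take $B=I$ and choose $A$ and $K$ so that
$$A_1=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad A_2=\begin{bmatrix}1&0\\1&1\end{bmatrix}.$$
By [7, Theorem 2.3 and Proposition 3.4], $\Lambda$ has a corner at every rational number in $(0,1)$. It is thus affine on no interval, although Theorem 5.1 shows that it is flat to infinite order almost everywhere. Our conclusions therefore cannot be strengthened to local affineness on a dense open set.

## VII. Conclusion

We studied the shape of the limit of the linear programming stability test of [1]. For every switched linear system, this limit is affine on each connected open set where it has a Hölder continuous gradient. For at most four modes, and for dominated systems, its Hessian vanishes almost everywhere on the interior of its domain. For a single jammed channel, its slope changes only through jumps at rational failure ratios.

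The analysis relies on short periodic patterns with controlled frequencies and superpolynomially small loss. Whether the Hessian vanishes almost everywhere for all systems with five or more modes remains open.

## References

[1] A. Cetinkaya, H. Ishii, and T. Hayakawa, "Analysis of stochastic switched systems with application to networked control under jamming attacks," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[2] A. Cetinkaya, H. Ishii, and T. Hayakawa, "Networked control under random and malicious packet losses," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[3] C. De Persis and P. Tesi, "Input-to-state stabilizing control under denial-of-service," *IEEE Trans. Autom. Control*, vol. 60, 2015.

[4] Y. Peres, "Analytic dependence of Lyapunov exponents on transition probabilities," in *Lyapunov Exponents*, Lecture Notes in Math. 1486, Springer, 1991.

[5] T. Kucherenko and C. Wolf, "Geometry and entropy of generalized rotation sets," *Israel J. Math.*, vol. 199, 2014.

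[6] T. Bousch and J. Mairesse, "Asymptotic height optimization for topical IFS, Tetris heaps, and the finiteness conjecture," *J. Amer. Math. Soc.*, vol. 15, 2002.

[7] I. D. Morris and N. Sidorov, "On a devil's staircase associated to the joint spectral radii of a family of pairs of matrices," *J. Eur. Math. Soc.*, vol. 15, 2013; arXiv:1107.3506.

[8] O. Jenkinson and M. Pollicott, "Joint spectral radius, Sturmian measures, and the finiteness conjecture," *Ergodic Theory Dynam. Systems*, vol. 38, 2018.

[9] G. McShane and I. Rivin, "A norm on homology of surfaces and counting simple geodesics," *Int. Math. Res. Not.*, 1995.

[10] J. Bochi, "Ergodic optimization of Birkhoff averages and Lyapunov exponents," in *Proc. Int. Congr. Math.*, 2018; arXiv:1712.01612.

[11] J. Bochi and Y. Zhang, "Ergodic optimization of prevalent super-continuous functions," *Int. Math. Res. Not.*, 2016.

[12] J. Ding, Z. Li, and Y. Zhang, "On the prevalence of the periodicity of maximizing measures," arXiv:2303.00536.

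[13] I. D. Morris, "A rapidly-converging lower bound for the joint spectral radius via multiplicative ergodic theory," *Adv. Math.*, vol. 225, 2010; arXiv:0906.0260.

[14] X. Bressaud and A. Quas, "Rate of approximation of minimizing measures," *Nonlinearity*, vol. 20, 2007.

[15] J. Bochi and E. Garibaldi, "Extremal norms for fiber-bunched cocycles," *J. Éc. polytech. Math.*, vol. 6, 2019.

[16] D.-J. Feng and W. Huang, "Lyapunov spectrum of asymptotically sub-additive potentials," *Comm. Math. Phys.*, vol. 297, 2010.

[17] R. Jungers, *The Joint Spectral Radius: Theory and Applications*. Springer, 2009.

[18] M. Goldstein and W. Schlag, "Hölder continuity of the integrated density of states for quasi-periodic Schrödinger equations and averages of shifts of subharmonic functions," *Ann. of Math.*, vol. 154, 2001.

[19] J. Serrin and D. E. Varberg, "A general chain rule for derivatives and the change of variables formula for the Lebesgue integral," *Amer. Math. Monthly*, vol. 76, 1969.

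## Appendix

*Proof of Lemma 3.2.* For a matrix $Q_0$ of rank at most one and any induced norm,
$$\|YQ_0X\|\,\|Q_0\|=\|YQ_0\|\,\|Q_0X\|.$$
Suppose that $\|X\|,\|Q\|,\|Y\|\le1$ and $\|Q-Q_0\|\le\delta$. The left side is then at most $\|YQX\|+3\delta$, and the right side is at least $\|YQ\|\|QX\|-2\delta$. Thus
$$\|YQX\|\ge\|YQ\|\,\|QX\|-5\delta.$$
Applying this with $Q=C_a$ gives $\|C_{yw}\|\ge1-5\delta$. Applying it next with $Q=C_b$ gives $\|C_{ywy}\|\ge1-10\delta$.

Write $C_y=uv^{\mathrm T}+E$, where $\|u\|=1$, $\|E\|\le\delta$, and $v$ has dual norm at most $1+\delta$. Put $\xi^{\mathrm T}\triangleq v^{\mathrm T}C_w$. Then
$$1-10\delta\le\|C_yC_wC_y\|\le(1+\delta)|\xi^{\mathrm T}u|+3\delta,$$
so $|\xi^{\mathrm T}u|\ge1-14\delta$.

The matrix $G\triangleq C_{wy}$ equals $u\xi^{\mathrm T}+EC_w$. If $\|x\|\le2|\xi^{\mathrm T}x|$, then
$$|\xi^{\mathrm T}Gx|\ge(1-18\delta)|\xi^{\mathrm T}x|,\qquad\|Gx\|\le(1+2\delta)|\xi^{\mathrm T}x|\le2|\xi^{\mathrm T}Gx|.$$
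Starting with $x=u$ and iterating yields $\mathrm{sr}(G)\ge1-18\delta$.

Lemma 3.1(b), applied to the powers of $wy$, gives $\mathrm{sr}(G)\le e^{-|wy|d_\lambda(wy)}$. Since losses are nonnegative, $d_\lambda(wy)\le-\ln(1-18\delta)\le36\delta$. □

The following covering estimate is used in Sections IV and V.

**Lemma A.1.** Let $X$ be a subset of a Euclidean space, and let $a,\varphi>0$. For each $N,\tau\in\mathbb N$, let $\mathcal Z_{N,\tau}$ be a family of at most $\varphi N^a$ sets, each of diameter at most $\varphi N^{a-\tau/a}$. Suppose that each $x\in X$ has the following property: for all sufficiently large $\tau$, it belongs to a member of $\mathcal Z_{N,\tau}$ for infinitely many $N$. Then $X$ has Hausdorff dimension zero.

*Proof.* For $\tau>a^2$, let $X_\tau$ be the set of points covered for infinitely many $N$. If $s>(a+1)/(\tau/a-a)$, the series $\sum_NN^{a+s(a-\tau/a)}$ converges. Its tails bound, up to a constant, the sums of $s$th powers of diameters for arbitrarily fine covers of $X_\tau$. The dimension of $X_\tau$ is therefore at most $(a+1)/(\tau/a-a)$, which tends to zero as $\tau\to\infty$. Since $X\subseteq\bigcup_{\tau_0}\bigcap_{\tau\ge\tau_0}X_\tau$, the result follows. □
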